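\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Def}[Thm]{Definition}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{\textbf{Sharp Regularization Thresholds for Newton-Step-Based Hard Thresholding}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The algorithms NSIHT and NSHTP of Meng and Zhao recover a sparse signal by thresholding along the direction $(A^TA+\epsilon I)^{-1}A^T(y-Ax)$. We ask how small $\epsilon$ can be before the restricted isometry property of $A$ ceases to guarantee recovery. The answer depends on $K=(\sigma_1^2+\epsilon)/(\max\{\sigma_m^2,1+\delta\}+\epsilon)$, where $\sigma_1,\sigma_m$ are the extreme singular values and $\delta$ is the restricted isometry constant. For sparsity $k\ge2$, the critical value of $K$ for NSIHT is exactly $(2+\sqrt5)(1-\delta)/(1+\delta)$. For NSHTP it tends to $3+2\sqrt2$ as $\delta\to0$. Below the critical value some stepsize works for all matrices, and above it a single matrix defeats all stepsizes. Retaining more than $k$ entries repairs NSIHT for every $K$. It cannot repair NSHTP once $K>(1+\sqrt{1-\delta^2})^2/\delta^2$, and this barrier is sharp when $\sigma_m^2\ge1+\delta$. We also give a random ensemble on which NSHTP fails for most sparse sign vectors, while ordinary hard thresholding recovers all of them.
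\end{abstract}

\section{Introduction}

Compressed sensing aims to reconstruct a $k$-sparse vector from measurements $y=Ax$, where $A\in\mathbb R^{m\times n}$ and $m<n$. A standard model for this task is
\[
\min_x\{\|y-Ax\|_2^2:~\|x\|_0\le k\}.
\]
Iterative hard thresholding (IHT) \cite{BD} and hard thresholding pursuit (HTP) \cite{F} solve it by thresholded gradient steps. In terms of the restricted isometry property (RIP), IHT succeeds if $\delta_{3k}<(\sqrt5-1)/2$ \cite{ZL}, and HTP succeeds if $\delta_{3k}<1/\sqrt3$ \cite{F}.

Meng and Zhao \cite{MZ} replaced the gradient by a Newton direction with regularized Hessian $A^TA+\epsilon I$, which gives the algorithms NSIHT and NSHTP. They proved that NSIHT succeeds with a suitable stepsize if $\delta_{3k}<1/\sqrt3$ and
\begin{equation}\label{old}
\epsilon>\max\Big\{\sigma_1^2,~\Big(\frac{\sigma_1^2-\sigma_m^2}{1/\sqrt3-\delta_{3k}}-1\Big)\sigma_1^2\Big\}.
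\end{equation}
Their result for NSHTP has $1/2$ in place of $1/\sqrt3$. Large values of $\epsilon$ are also assumed in \cite{MZ2}. The right-hand side of (\ref{old}) can be of order $\sigma_1^4$, and the Newton direction is then nearly a gradient direction. The experiments in \cite{MZ}, however, use $\epsilon\ll\sigma_1^2$. This raises the question of \emph{how much regularization is really needed for the RIP of $A$ to guarantee recovery}.

The limit $\epsilon=0$ has been studied as ECME thresholding \cite{QD}, alternating projections \cite{HLN} and null space tuning \cite{LLM}. The global recovery guarantees in those papers assume a restricted eigenvalue bound for the whitened matrix $(AA^T)^{-1/2}A$, so they do not decide whether the RIP of $A$ suffices. It is known that an arbitrary left multiplication can destroy the RIP \cite{CCW}. It is also known that IHT tolerates a large restricted condition number if the number of retained entries grows with its square, and that the square is needed for general objectives \cite{JTK,LB,AS}. The methods in \cite{ZXQ,MZ3} invert only a submatrix of the Hessian and are different algorithms. We are not aware of an earlier necessary condition on $\epsilon$.

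Let $K$ be as in the abstract, let $\kappa=(1+\delta)/(1-\delta)$, and let the algorithms retain $s\ge k$ entries. Our main results are as follows.
\begin{itemize}
\item[(a)] We characterize the restrictions of the Newton matrix $(A^TA+\epsilon I)^{-1}A^TA$ to small supports (Lemmas \ref{sandwich} and \ref{realize}).
\item[(b)] For $s=k\ge2$, the exact threshold of NSIHT is $\kappa K=2+\sqrt5$. For general $s$, the critical value of $\kappa K$ lies between $4\sqrt{s/k}$ and $4\sqrt{s/k}+1$ (Theorem \ref{iht}).
\item[(c)] We locate the threshold of NSHTP within a factor $\kappa$ for all parameters (Theorem \ref{htp}). We find it exactly as $\delta\to0$ (Corollary \ref{small}) and, for $\sigma_m^2\ge1+\delta$, as $s/k\to\infty$ (Theorem \ref{barrier}). The last threshold is finite, so the pursuit step can destroy the convergence of NSIHT.
\end{itemize}

Section II fixes the setting. Sections III and IV treat NSIHT and NSHTP, respectively. Section V gives a random example.

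\section{The Algorithms and the Class of Matrices}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $[d]=\{1,\dots,d\}$. For an index set $\Omega$, the vector $x_\Omega$ agrees with $x$ on $\Omega$ and vanishes elsewhere, $A_\Omega$ is a column submatrix, and $G[\Omega]$ is a principal submatrix. The indicator vector of $\Omega$ is $\mathbf 1_\Omega$, and $f_\Omega=\mathbf 1_\Omega/\sqrt{|\Omega|}$. The operator ${\cal H}_s$ keeps $s$ entries of largest magnitude, with ties broken arbitrarily.

Let $A$ have full row rank, and let $\epsilon\ge0$ and $\lambda>0$. Both algorithms compute
\[
u^p=x^p+\lambda A^T(AA^T+\epsilon I)^{-1}(y-Ax^p),\qquad T^{p+1}=\supp({\cal H}_s(u^p)),
\]
and then set
\begin{align*}
\text{NSIHT:}\quad&x^{p+1}={\cal H}_s(u^p),\\
\text{NSHTP:}\quad&x^{p+1}=\arg\min\{\|y-Az\|:~\supp(z)\subseteq T^{p+1}\}.
\end{align*}
For $\epsilon>0$ and $s=k$ these are the algorithms of \cite{MZ}, since $A^T(AA^T+\epsilon I)^{-1}=(A^TA+\epsilon I)^{-1}A^T$. Put
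\[
G=A^TA,\qquad M=A^T(AA^T+\epsilon I)^{-1}A.
\]
If $y=Ax$, then $u^p=x^p+\lambda M(x-x^p)$. The restricted isometry constant of order $q$ is $\delta_q(A)=\max_{|\Omega|\le q}\|G[\Omega]-I\|$.

\begin{Def}
Fix integers $1\le k\le s$ and $q\ge2s+k$, and numbers $0<\delta<1$ and $0<\ell\le L$ with $L>1+\delta$. The class ${\cal A}$ consists of the matrices of all sizes $m<n$ such that
\[
\delta_q(A)\le\delta,\qquad \ell\le\sigma_m^2\le\sigma_1^2\le L.
\]
An algorithm \emph{succeeds} on $A$ if $x^p\to x$ for every $k$-sparse $x$, with $y=Ax$, and every $s$-sparse $x^0$. Otherwise it \emph{fails} on $A$.
\end{Def}

The positive results below need only $q=2s+k$. The negative results hold however large $q$ is. Throughout the paper,
\[
\bar\ell=\max\{\ell,1+\delta\},\quad K=\frac{L+\epsilon}{\bar\ell+\epsilon},\quad \kappa=\frac{1+\delta}{1-\delta},\quad \tau=\sqrt{k/s},
\]
\[
a=\frac{1-\delta}{L+\epsilon},\quad b=\frac{1+\delta}{\bar\ell+\epsilon},\quad \theta=\frac{b-a}{b+a}=\frac{\kappa K-1}{\kappa K+1}.
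\]
A threshold for $K$ is a threshold for $\epsilon$, because for $K_*>1$,
\begin{equation}\label{convert}
K<K_*\iff \epsilon>\frac{L-K_*\bar\ell}{K_*-1}.
\end{equation}

\section{Success and Failure of NSIHT}

We begin with three lemmas. The first is elementary and takes the place of the power series expansion in \cite{MZ}.

\begin{Lem}\label{sandwich}
Let $A\in{\cal A}$ and $|\Omega|\le q$. Then $G_0=G[\Omega]$ and $M_0=M[\Omega]$ satisfy
\begin{equation}\label{three}
\frac{G_0}{L+\epsilon}\preceq M_0\preceq\frac{G_0}{\ell+\epsilon},\qquad M_0\preceq G_0(G_0+\epsilon I)^{-1}.
\end{equation}
In particular, $aI\preceq M[\Omega]\preceq bI$.
\end{Lem}

\emph{Proof.} We have $M_0=A_\Omega^T(AA^T+\epsilon I)^{-1}A_\Omega$. The first two inequalities follow from $\ell I\preceq AA^T\preceq LI$. For $\epsilon>0$, the relation $AA^T\succeq A_\Omega A_\Omega^T$ gives
\[
M_0\preceq A_\Omega^T(A_\Omega A_\Omega^T+\epsilon I)^{-1}A_\Omega=G_0(G_0+\epsilon I)^{-1}.
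\]
The case $\epsilon=0$ follows by continuity. The last assertion follows from $\|G_0-I\|\le\delta$. ~~$\Box$

The next lemma shows that (\ref{three}) is the only constraint on the pair $(G_0,M_0)$. It reduces our negative results to computations in low dimension.

\begin{Lem}\label{realize}
Let $G_0,M_0$ be symmetric $d\times d$ matrices satisfying (\ref{three}) and $\|G_0-I\|<\delta$. For every $\eta>0$ there is $A\in{\cal A}$ such that $G_0,M_0$ are the leading $d\times d$ blocks of $G,M$, and
\begin{equation}\label{leak}
|(Mh)_j|\le\eta\|h\|\quad\text{whenever }\supp(h)\subseteq[d]\text{ and }j>d.
\end{equation}
The ratio $m/n$ can be taken arbitrarily close to $1/L$.
\end{Lem}

\emph{Proof.} Put $\Sigma=G_0^{1/2}M_0^{-1}G_0^{1/2}-\epsilon I$. Inverting (\ref{three}) gives
\[
\ell I\preceq\Sigma\preceq LI,\qquad C:=\Sigma-G_0\succeq0.
\]
Let $N$ be a large power of two and $H$ an $N\times N$ Hadamard matrix. Let $F$ consist of the first $d$ rows of $H/\sqrt N$, and let $F'$ consist of $\lfloor N/L\rfloor$ of its other rows, chosen uniformly at random. Define
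\[
A=\begin{bmatrix}G_0^{1/2}&C^{1/2}F\\0&\sqrt L\,F'\end{bmatrix}.
\]
Then $AA^T=\operatorname{diag}(\Sigma,LI)$, so the singular values lie in the required range. The leading blocks of $G$ and $M$ are $G_0$ and $G_0^{1/2}(\Sigma+\epsilon I)^{-1}G_0^{1/2}=M_0$. Their upper right blocks are fixed matrices times $F$, and the columns of $F$ have norm $\sqrt{d/N}$. This proves (\ref{leak}) for large $N$.

The lower right block of $G$ is $F^TCF+LF'^TF'$. The entries of the first term tend to zero, and the diagonal entries of the second tend to one. An off-diagonal entry of the second term is $(L/N)\sum_tH_{ti}H_{tj}$, summed over the chosen rows. The columns of $H$ are orthogonal, so the mean of this sum has absolute value at most $d$. By Hoeffding's inequality for sampling without replacement \cite{H}, a sum of at most $N$ sampled signs deviates from its mean by more than $\sqrt{6N\log N}$ with probability at most $2N^{-3}$. A union bound over $i<j$ gives a choice of rows for which all entries of $G-\operatorname{diag}(G_0,I)$ tend to zero uniformly. Hence $\delta_q(A)\le\|G_0-I\|+o(1)\le\delta$ for large $N$. ~~$\Box$

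Since $G_0\preceq\bar\ell I$ in this lemma, condition (\ref{three}) holds whenever
\begin{equation}\label{two}
\frac{G_0}{L+\epsilon}\preceq M_0\preceq\frac{G_0}{\bar\ell+\epsilon}.
\end{equation}

The third lemma collects known thresholding estimates \cite{F,SL,ZL}. We include the short proof.

\begin{Lem}\label{thresh}
Let $x$ be $k$-sparse with support $S$, and let $T=\supp({\cal H}_s(u))$. Put $\nu=(\tau+\sqrt{4+\tau^2})/2$. Then $\|u_{S\setminus T}\|\le\tau\|u_{T\setminus S}\|$, and
\[
\|x_{S\setminus T}\|\le\sqrt{1+\tau^2}\,\|(u-x)_{S\cup T}\|,\qquad
\|{\cal H}_s(u)-x\|\le\nu\|(u-x)_{S\cup T}\|.
\]
\end{Lem}

\emph{Proof.} If $|T|<s$, then $u_{S\setminus T}=0$. Otherwise $|S\setminus T|\le\tau^2|T\setminus S|$, and the entries on $T$ dominate the others. This proves the first inequality. With $v=u-x$, it gives $\|x_{S\setminus T}\|\le\|v_{S\setminus T}\|+\tau\|v_T\|$, and the second inequality follows by Cauchy--Schwarz. Finally,
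\[
\|{\cal H}_s(u)-x\|^2\le\|v_T\|^2+(\tau\|v_T\|+\|v_{S\setminus T}\|)^2,
\]
and $\nu$ is the norm of $\left[\begin{smallmatrix}1&0\\ \tau&1\end{smallmatrix}\right]$. ~~$\Box$

We now state the main result of this section.

\begin{Thm}\label{iht}
(i) Suppose that $\kappa K<(2+\sqrt{4+\tau^2})/\tau$. Let $\lambda=2/(a+b)$ and $\omega=\lambda\sqrt{b/(\ell+\epsilon)}$. Then $\nu\theta<1$, and for every $A\in{\cal A}$, every $k$-sparse $x$ and $y=Ax+e$, NSIHT satisfies
\[
\|x^{p+1}-x\|\le\nu\theta\|x^p-x\|+\nu\omega\|e\|.
\]

(ii) Suppose that $\kappa K>1+4/\tau$, or that $s=k\ge2$ and $\kappa K>2+\sqrt5$. Then there is $A\in{\cal A}$ on which NSIHT fails for every $\lambda>0$.
\end{Thm}

\emph{Proof.} (i) Let $\Omega=\supp(x)\cup\supp(x^p)\cup T^{p+1}$, so that $|\Omega|\le q$. Lemma \ref{sandwich} gives $\|I-\lambda M[\Omega]\|\le\theta$ and $\|A_\Omega^T(AA^T+\epsilon I)^{-1/2}\|\le\sqrt b$. Therefore
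\begin{equation}\label{step}
\|(u^p-x)_\Omega\|\le\theta\|x^p-x\|+\omega\|e\|,
\end{equation}
and Lemma \ref{thresh} gives the bound. The inequality $\nu\theta<1$ is equivalent to $\kappa K<(\nu+1)/(\nu-1)=(2+\sqrt{4+\tau^2})/\tau$.

(ii) For $0<\delta'<\delta$ put
\[
a'=\frac{1-\delta'}{L+\epsilon},\quad b'=\frac{1+\delta'}{\bar\ell+\epsilon},\quad\theta'=\frac{b'-a'}{b'+a'}.
\]
Choose $\delta'$ so close to $\delta$ that the hypothesis holds with $b'/a'$ in place of $\kappa K$. Below we specify a subspace $E\subset\mathbb R^d$, independent of $\lambda$, whose vectors vanish on a set $Z\subset[d]$ of size $s$. Let $(G_0,M_0)$ act as the scalars $(1-\delta',a')$ on $E$ and $(1+\delta',b')$ on $E^\perp$. Then (\ref{two}) holds. Take $A$ from Lemma \ref{realize} with $\eta<b'/(8\sqrt s)$.

\emph{Large stepsizes.} Suppose that $z:=\lambda b'-1\ge1$. Let $x$ be the indicator of $k$ elements of $Z$. We claim that
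\[
x^p=x-2(-z)^p\mathbf 1_Z
\]
is a trajectory. Indeed, $u^p$ agrees on $[d]$ with the claimed $x^{p+1}$, whose entries on $Z$ have magnitude at least $z^{p+1}$. Since $\lambda\le2z/b'$, the entries outside $[d]$ have magnitude at most $2\lambda\eta\sqrt s\,z^p<z^{p+1}$. This proves the claim, and the trajectory does not converge.

From now on $\lambda b'<2$. In the examples below, the errors have norm at most $2$ and the retained entries have magnitude at least $1/(2\sqrt s)$. By (\ref{leak}), indices outside $[d]$ are never selected. Put $c=\lambda(a'+b')/2$ and $t=c\theta'$, so that $c+t<2$. If $f,f'$ are orthonormal, $f-f'\in E$ and $f+f'\in E^\perp$, then $\lambda M_0$ acts on their span as $\left[\begin{smallmatrix}c&t\\t&c\end{smallmatrix}\right]$.

\emph{The first hypothesis.} Here $\theta'>2/(2+\tau)\ge2/3$. Partition $[d]$ into sets $S,V,Z$ of sizes $k,s,s$, and let $E$ be spanned by $f_S-f_V$. For $x=f_S$ and $x^0=\theta'f_V$ we have, on $[d]$,
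\[
u^0=c(1-\theta'^2)f_S+\theta'f_V.
\]
Since $c(1-\theta'^2)<2(1-\theta')<\tau\theta'$, the entries on $V$ are the largest. Thus $x^0\ne x$ is a fixed point.

\emph{The second hypothesis.} Here $\theta'>(\sqrt5-1)/2$, that is, $1-\theta'^2<\theta'$. Let $d=k+4$ and $Z=\{5,\dots,d\}$. Let $E$ be spanned by $(1,-1,0,0)$ and $(0,0,1,-1)$, extended by zeros. The signal and the iterates will share $k-2$ entries equal to one in $Z$ and vanish on the rest of $Z$. We display only their first four coordinates. Take $x=(1,0,1,0)$.

If $c\le1$, let $x^0=(0,\theta',0,\theta')$. On each pair of coordinates, $u^0$ equals $(c(1-\theta'^2),\theta')$. Hence $x^0$ is a fixed point.

If $c>1$, let $x^0=(0,0,c,t)$. Then
\[
u^0=\big(c,~t,~c(2-c)-t^2,~2t(1-c)\big).
\]
We have $\theta'<t<2-c<1$, and so $c<3/2$. It follows that
\[
0<c(2-c)-t^2\le1-t^2<t,\qquad |2t(1-c)|<t.
\]
Thus $x^1=(c,t,0,0)$, and $x^2=x^0$ by symmetry. ~~$\Box$

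For $s=k\ge2$ the two parts meet at $\kappa K=2+\sqrt5$. By (\ref{convert}), we obtain the following replacement for (\ref{old}).

\begin{Cor}
Let $s=k\ge2$ and $\delta<(\sqrt5-1)/2$, and put
\[
\epsilon_*=\frac{\kappa L-(2+\sqrt5)\bar\ell}{2+\sqrt5-\kappa}.
\]
If $\epsilon>\epsilon_*$, one stepsize makes NSIHT succeed on all of ${\cal A}$. If $\epsilon<\epsilon_*$, one matrix in ${\cal A}$ makes it fail for all stepsizes.
\end{Cor}

In particular, $\epsilon$ of order $\sigma_1^2$ always suffices, and no regularization is needed if $\epsilon_*<0$. The noise constant satisfies $\omega\le2/\sqrt{b(\ell+\epsilon)}<3$ whenever $\ell+\epsilon\ge1$. The corresponding factor in \cite{MZ} is of order $\sigma_1$.

\section{Success and Failure of NSHTP}

NSHTP selects a support using $M$, but fits the coefficients using $G$. Its analysis therefore involves both matrices. Define
\[
r=\frac{K-1}{K+1},\qquad\mu=\frac12\Big(\frac1{\bar\ell+\epsilon}+\frac1{L+\epsilon}\Big),
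\]
so that (\ref{two}) reads $\mu(1-r)G_0\preceq M_0\preceq\mu(1+r)G_0$. We first record how far the Newton direction can turn away from the gradient.

\begin{Lem}\label{turn}
Let $G_0\succ0$, $h\ne0$ and $z^TG_0z\le r^2h^TG_0h$. Then there is a symmetric $M_0$ satisfying (\ref{two}) with $M_0h=\mu G_0(h-z)$.
\end{Lem}

\emph{Proof.} Any unit vector can be mapped to any other by a symmetric orthogonal matrix. Hence there is a symmetric $J$ with $\|J\|\le r$ and $JG_0^{1/2}h=G_0^{1/2}z$. Take $M_0=\mu G_0^{1/2}(I-J)G_0^{1/2}$. ~~$\Box$

\begin{Thm}\label{htp}
Put
\[
K_P=\frac{\big(\sqrt{1+\tau^2}+\sqrt{1-\delta^2}\big)^2}{\tau^2+\delta^2},\qquad\nu'=\sqrt{\frac{1+\tau^2}{1-\delta^2}}.
\]

(i) Suppose that $\kappa K<K_P$, and let $\lambda,\omega$ be as in Theorem \ref{iht}. Then $\nu'\theta<1$, and for every $A\in{\cal A}$, every $k$-sparse $x$ and $y=Ax+e$, NSHTP satisfies
\[
\|x^{p+1}-x\|\le\nu'\theta\|x^p-x\|+\Big(\nu'\omega+\frac1{\sqrt{1-\delta}}\Big)\|e\|.
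\]

(ii) If $K>K_P$, there is $A\in{\cal A}$ on which NSHTP fails for every $\lambda>0$.

(iii) If $K>(1+\sqrt{1+\tau^2})^2/\tau^2$, there are $A\in{\cal A}$ and a $k$-sparse $x\ne0$ such that NSHTP started at zero stays at zero for every sequence of positive stepsizes.
\end{Thm}

\emph{Proof.} Note that $K_P=(\nu'+1)/(\nu'-1)$. Thus the hypothesis of (i) means $\nu'\theta<1$, and that of (ii) means $\nu'r>1$.

(i) We follow \cite{F}. Let $T=T^{p+1}$, let $\hat x$ be the least-squares fit of $Ax$ on $T$, and put $h=x-\hat x$. Then $\|x^{p+1}-\hat x\|\le\|e\|/\sqrt{1-\delta}$. Since $(Gh)_T=0$,
\[
\|h_T\|^2=\langle h_T,(I-G)h\rangle\le\delta\|h_T\|\|h\|.
\]
Hence $(1-\delta^2)\|h\|^2\le\|x-x_T\|^2$. Now apply Lemma \ref{thresh} and (\ref{step}).

(ii) Write $\tau=\tan\psi$ with $0<\psi\le\pi/4$. The hypothesis says that $(1-\delta^2)\cos^2\psi<r^2$. Choose $0<\delta'<\delta$ and $1<\zeta\le1/\cos^2\psi$ such that
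\begin{equation}\label{zeta}
\zeta^2(1-\delta'^2)\cos^2\psi\le r^2.
\end{equation}
For each $\gamma\in\{\delta',-\delta'\}$ we construct one block, on a disjoint union $S\cup V$ with $|S|=k$ and $|V|=s$. Pairs of numbers denote coordinates with respect to $f_S,f_V$. Let $G_0$ act on this plane as
\[
\begin{bmatrix}1-\gamma\sin\psi&\gamma\cos\psi\\ \gamma\cos\psi&1+\gamma\sin\psi\end{bmatrix},
\]
and as the identity on its orthogonal complement. Then $\|G_0-I\|=\delta'$. Put
\[
D=1+\gamma\sin\psi,\quad x=(1,0),\quad\hat x=(0,\gamma\cos\psi/D),\quad h=x-\hat x,\quad v=(\cos\psi,\sin\psi).
\]
Direct multiplication gives
\[
G_0h=\Big(\frac{1-\gamma^2}D,0\Big),\quad h^TG_0h=\frac{1-\gamma^2}D,\quad G_0v=(\cos\psi,\sin\psi+\gamma),\quad v^TG_0v=D.
\]
In particular, $\hat x$ is the least-squares fit on $V$. By (\ref{zeta}), Lemma \ref{turn} applies to $h$ and $z=\zeta(1-\gamma^2)D^{-1}(\cos\psi)v$, and it provides $M_0$. We apply Lemma \ref{realize} to the direct sum of the two blocks.

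Given $\lambda>0$, put $c=\lambda\mu\zeta(1-\delta'^2)$ and use a block with $\gamma(c-1)\ge0$. The vector $u=\hat x+\lambda Mh$ vanishes on the other block. On this block it equals
\[
(u_1,u_2)=\frac1D\Big(c(\zeta^{-1}-\cos^2\psi),~-\cos\psi\,[c\sin\psi+\gamma(c-1)]\Big).
\]
Therefore
\[
|u_1|<\frac{c\sin^2\psi}D\le\tau|u_2|.
\]
So the entries on $V$ exceed those on $S$ in magnitude, and they are bounded below by a positive constant times $\lambda$. For small $\eta$, chosen independently of $\lambda$, they also exceed the entries outside $[d]$. The algorithm selects $V$ and returns $\hat x\ne x$, which is thus a fixed point.

(iii) The hypothesis says that $\cos^2\psi<r^2$. We may then use one block with $\gamma=\delta'=0$ in the proof of (ii). This gives $\hat x=0$ as a fixed point for all $\lambda>0$. ~~$\Box$

Letting $\delta\to0$ in Theorems \ref{iht} and \ref{htp} tells us when a sufficiently strong RIP guarantees recovery.

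\begin{Cor}\label{small}
Let $K_0=(L+\epsilon)/(\max\{\ell,1\}+\epsilon)$. Put $K_*=2+\sqrt5$ for NSIHT with $s=k\ge2$, and
\[
K_*=\big(\sqrt{s/k}+\sqrt{1+s/k}\big)^2
\]
for NSHTP with any $s\ge k$. If $K_0<K_*$, then for all small $\delta$ one stepsize makes the algorithm succeed on all of ${\cal A}$. If $K_0>K_*$, then for every $\delta>0$ it fails on some $A\in{\cal A}$ for all stepsizes.
\end{Cor}

\emph{Proof.} Both $K$ and $\kappa K$ tend to $K_0$ as $\delta\to0$, and $K_P$ tends to the displayed value. The class ${\cal A}$ increases with $\delta$. ~~$\Box$

For $s=k$, the pursuit step thus raises the threshold from $2+\sqrt5$ to $3+2\sqrt2$. For large $K_0$, it lowers the required ratio $s/k$ from about $K_0^2/16$ to about $K_0/4$.

At fixed $\delta$ the comparison can be reversed. By Theorem \ref{iht}, NSIHT tolerates any $K$ once $s$ is large enough. The next theorem identifies the point beyond which no $s$ helps NSHTP.

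\begin{Thm}\label{barrier}
Put $K_\infty=(1+\sqrt{1-\delta^2})^2/\delta^2$.

(i) Suppose that $\ell\ge1+\delta$ and $K<K_\infty$, so that $\chi:=\sqrt{1-\delta^2}-r>0$. Let
\[
s\ge\frac{4096\,\kappa^3}{\chi^4}\,k,\qquad\lambda=\frac{\chi}{16\mu(1+\delta)\sqrt\kappa}.
\]
Then NSHTP succeeds on every $A\in{\cal A}$. For $y=Ax$ with $x$ $k$-sparse, and $p\ge1$,
\[
\|y-Ax^{p+1}\|^2\le\Big(1-\frac{\chi^2}{32\kappa}\Big)\|y-Ax^p\|^2.
\]

(ii) Suppose that $K>K_\infty$ and $k\ge2$. For every $s$ there are $A\in{\cal A}$ and a $2$-sparse $x\ne0$ such that NSHTP started at zero stays at zero. This holds for all sequences of positive stepsizes and of thresholding levels $s_p\le s$.
\end{Thm}

\emph{Proof.} (i) Write $\alpha=1-\delta$, $\beta=1+\delta$ and $c=\lambda\mu$. The choices of $\lambda$ and $s$ give
\begin{equation}\label{choices}
c\le\frac1{16},\qquad8c^2\beta^2=\frac{\chi^2}{32\kappa},\qquad\tau\le\frac{c\alpha\chi}4.
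\end{equation}
Fix $p\ge1$ and put
\[
S=\supp(x),\quad T=T^p,\quad T'=T^{p+1},\quad h=x-x^p,\quad R=\|Ah\|,\quad g=\lambda Mh.
\]
Then $(Gh)_T=0$ and $u^p=x^p+g$. Since $\ell=\bar\ell$, we have $\|(AA^T+\epsilon I)^{-1}-\mu I\|\le\mu r$. Thus, for every vector $w$,
\begin{equation}\label{angle}
|\langle g,w\rangle-c\langle Ah,Aw\rangle|\le crR\|Aw\|.
\end{equation}
Taking $w=g_\Omega$ gives $\|g_\Omega\|\le2c\sqrt\beta R$ for $|\Omega|\le q$.

We first bound the loss caused by discarded indices. Let $P=T'\setminus T$ and $Q=T\setminus T'$. Either $u^p_Q=0$ or $|Q|\le|P|$, so $\|u^p_Q\|\le\|u^p_P\|=\|g_P\|$. Hence
\[
\|x^p_Q\|^2\le(\|g_P\|+\|g_Q\|)^2\le8c^2\beta R^2.
\]
With $v=\beta^{-1}(Gh)_P-x^p_Q$, the vector $x^p+v$ is supported in $T'$. Therefore
\begin{equation}\label{descent}
\|y-Ax^{p+1}\|^2\le R^2-2\langle Gh,v\rangle+\beta\|v\|^2\le R^2-\frac{\|(Gh)_P\|^2}\beta+8c^2\beta^2R^2.
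\end{equation}

Next we show that the indices $P$, which were selected using $M$, carry a fixed share of the gradient $Gh$. Let $\hat x$ be the least-squares fit on $T\cup T'$, and put $\hat h=x-\hat x$ and $\Delta=\|A(h-\hat h)\|$. The vector $h-\hat h$ is supported in $T\cup T'$, where $G\hat h$ vanishes. Hence
\begin{equation}\label{gain}
\Delta^2=\langle(Gh)_P,h-\hat h\rangle\le\|(Gh)_P\|\Delta/\sqrt\alpha.
\end{equation}
We claim that $\Delta\ge\chi R/4$. Let $U=S\setminus(T\cup T')$ and $w=x_U$. If $w=0$, then $\hat h=0$ and $\Delta=R$. So assume that $w\ne0$.

Every $z$ supported in $T\cup T'$ satisfies Wielandt's inequality
\[
|\langle Aw,Az\rangle|\le\delta\|Aw\|\|Az\|.
\]
Indeed, for $z\ne0$ let $\Gamma$ be the Gram matrix of $Aw/\|w\|$ and $Az/\|z\|$. Its eigenvalues lie in $[\alpha,\beta]$, so
\[
\frac{\Gamma_{12}^2}{\Gamma_{11}\Gamma_{22}}\le1-\frac{4\det\Gamma}{(\operatorname{tr}\Gamma)^2}\le\delta^2.
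\]
Now $A\hat h$ is the component of $Aw$ orthogonal to the range of $A_{T\cup T'}$. It follows that
\[
\langle A\hat h,Aw\rangle=\|A\hat h\|^2\ge\sqrt{1-\delta^2}\,\|A\hat h\|\|Aw\|.
\]
Together with $\|A\hat h\|\ge R-\Delta$ and (\ref{angle}), this gives
\begin{equation}\label{lower}
\langle g,w\rangle\ge c(\chi R-2\Delta)\|Aw\|.
\end{equation}
On the other hand, $g_U=u^p_U$, and Lemma \ref{thresh} yields
\[
\|g_U\|\le\tau\|(g-h)_{T'\setminus S}\|\le\tau(2c\sqrt\beta+\alpha^{-1/2})R\le2\tau R/\sqrt\alpha.
\]
By (\ref{choices}), $\langle g,w\rangle\le2\tau R\|Aw\|/\alpha\le c\chi R\|Aw\|/2$. Comparison with (\ref{lower}) proves the claim.

By (\ref{gain}), we now have $\|(Gh)_P\|^2/\beta\ge\chi^2R^2/(16\kappa)$. Substituting this and (\ref{choices}) into (\ref{descent}) gives the stated decrease. The RIP then implies $x^p\to x$.

(ii) The hypothesis says that $r^2>1-\delta^2$. Choose $0<\gamma<\delta$ with $r^2>1-\gamma^2$. Let $d=s+2$ and
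\[
G_0=\begin{bmatrix}1&\gamma\\ \gamma&1\end{bmatrix}\oplus I_s,\qquad x=(1,-\gamma,0,\dots,0),\qquad z=(1-\gamma^2,0,\xi,\dots,\xi).
\]
For small $\xi>0$,
\[
z^TG_0z=(1-\gamma^2)^2+s\xi^2\le r^2(1-\gamma^2)=r^2x^TG_0x.
\]
Lemma \ref{turn} gives $M_0$ such that
\[
G_0x=(1-\gamma^2,0,\dots,0),\qquad M_0x=-\mu\big(0,\gamma(1-\gamma^2),\xi,\dots,\xi\big).
\]
Take $A$ from Lemma \ref{realize} with $\eta$ small. The $s$ largest entries of $Mx$ in magnitude then lie in $\{2,\dots,d\}$. The vector $A^Ty=Gx$ vanishes on this set, so the pursuit step returns zero. ~~$\Box$

If $s$ in part (ii) is large, Theorem \ref{iht}(i) applies to the same matrix. NSIHT then recovers every $k$-sparse signal, while NSHTP never leaves the origin on a $2$-sparse one.

\section{A Random Example}

The threshold $3+2\sqrt2$ also appears for a simple random ensemble and typical signals. Consider a signal with two channels at each of $N$ sites, where $N$ is a power of two. We sample two orthogonal mixtures of the channels at fixed rates $0<\rho_1<\rho_2<1$. Let $B_i$ consist of $m_i=\lfloor\rho_iN\rfloor$ distinct random rows of a Hadamard matrix, divided by $\sqrt{m_i}$, and set
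\[
A=\begin{bmatrix}B_1\otimes v_1^T\\B_2\otimes v_2^T\end{bmatrix},\qquad v_1=\Big(\cos\frac\pi8,-\sin\frac\pi8\Big)^T,\quad v_2=\Big(\sin\frac\pi8,\cos\frac\pi8\Big)^T.
\]
In this section, $K,r,\mu$ are defined with $L=1/\rho_1$ and $\bar\ell=1/\rho_2$. For $\epsilon=0$, $K$ is the ratio of the two sampling rates.

\begin{Prop}
Fix $s=k$, $\lambda>0$ and $\epsilon\ge0$, and suppose that $K>3+2\sqrt2$. With probability tending to one as $N\to\infty$, we have $\delta_{3k}(A)=o(1)$, so IHT and HTP recover every $k$-sparse signal. On the same event, NSHTP started at zero fails to recover at least a fraction $1-2^{-k}-o(1)$ of the vectors in $\{0,\pm1\}^{2N}$ with $k$ nonzero entries.
\end{Prop}

\emph{Proof.} As in Lemma \ref{realize}, with probability tending to one all entries of $B_i^TB_i-I$ are $O(\sqrt{\log N/N})$. We have $AA^T=\operatorname{diag}((N/m_1)I,(N/m_2)I)$. Hence, uniformly over the entries,
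\[
G=I+o(1),\qquad M=I_N\otimes M_0+o(1),\qquad M_0=\mu\begin{bmatrix}1-r/\sqrt2&r/\sqrt2\\r/\sqrt2&1+r/\sqrt2\end{bmatrix}.
\]
This proves the first assertion. Put $t_1=\lambda\mu(1-r/\sqrt2)$ and $t_2=\lambda\mu r/\sqrt2$. The hypothesis on $K$ means that $t_1<t_2$.

Let the support $S$ of a sign vector $x$ occupy $k$ different sites and contain an index $i$ of the first channel. Such vectors form a fraction $1-2^{-k}-o(1)$. Write $T=T^p$, with $T^0=\emptyset$. Uniformly in $x$ and $T$, we have entrywise
\[
x^p=x_T+o(1),\qquad u^p=x_T+\lambda(I_N\otimes M_0)x_{S\setminus T}+o(1).
\]
Up to $o(1)$, an index in $S\cap T$ has magnitude $1$ in $u^p$. For an index in $S\setminus T$, the other index at its site lies outside $S$ and has magnitude $t_2$. If $i\notin T$, then $i$ itself has magnitude $t_1$.

If $t_1<1$ and $i\notin T$, each of the $k$ occupied sites contains an entry larger in magnitude than $u^p_i$. So $i$ is never selected. If $t_1\ge1$ and $S\not\subseteq T$, an index outside $S$ has magnitude $t_2+o(1)$, whereas $|u^p_i|\le t_1+o(1)$. So $T^{p+1}\ne S$. In both cases every iterate misses an index of $S$, and $\|x^p-x\|\ge1$ for all $p$. ~~$\Box$

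\section{Conclusions}

The RIP alone does not guarantee recovery by NSIHT or NSHTP. Regularization of order $\sigma_1^2$ is needed in the worst case, and the order $\sigma_1^4$ in (\ref{old}) is not. If $L\to\infty$ with $\ell$ fixed, and then $\delta$ and $k/s$ tend to zero, our bounds give the critical values
\[
\epsilon\sim\frac L4\sqrt{\frac ks}\quad\text{for NSIHT},\qquad\epsilon\sim\frac L4\Big(\frac ks+\delta^2\Big)\quad\text{for NSHTP}.
\]

We have not treated equality in the thresholds. A factor $\kappa$ remains in Theorem \ref{htp} at fixed $\delta$ and $s/k$, and an additive gap below one remains in Theorem \ref{iht} when $s>k$ or $k=1$. The counterexamples for NSIHT use nonzero initial points, so its threshold from $x^0=0$ is also left open.

\end{document}
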